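\documentclass[letterpaper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{url}

\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cA}{{\cal A}}
\newcommand{\eps}{\epsilon}
\newcommand{\Fopt}{F_{opt}}

\begin{document}
\sloppy
\mainmatter

\title{A Tight Tradeoff between Speed and Response Time
for Equal-Length Transactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Speed and Response Time for Equal-Length Transactions}
\institute{}
\maketitle

\begin{abstract}
We study the average response time of transactional contention managers,
a question left open by Sharma and Busch.
Transactions of equal length arrive over time, use $s$ shared resources,
and reveal their read and write sets on arrival.
An online manager runs at speed $\sigma$ and is compared with the optimal
off-line schedule of speed $1$.
We prove that for every fixed non-integer $\sigma>1$ the best competitive
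ratio, with no limit on computation, is
$\Theta(s^{1/\lfloor\sigma\rfloor})$.
The upper bound is attained by a deterministic algorithm, {\sf Cascade},
and the lower bound holds for all randomized managers.
On balanced workloads the same law holds up to a factor
$(\log s)^{1/\lfloor\sigma\rfloor}$.
A second algorithm, {\sf AgeWeight}, is $2$-competitive at speed $O(\log s)$,
while any polylogarithmic ratio requires speed $\Omega(\log s/\log\log s)$.
A polynomial time version of {\sf AgeWeight} is $2$-competitive on balanced
workloads at speed $O(\sqrt s)$. At speed $(\sqrt s)^{1-\eps}$, for any
constant $\eps>0$, no deterministic polynomial time manager has a ratio
polynomial in $s$ on these workloads, unless {\sf P$=$NP}.
\end{abstract}

\section{Introduction}\label{section:introduction}

Transactional memory \cite{HM93} lets a programmer mark a sequence of reads
and writes as atomic and leaves the synchronization to the system.
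When transactions conflict on a shared resource, a {\em contention manager}
decides which of them may proceed.
The theory of contention managers has mostly measured these decisions by the
{\em makespan}, the time at which the last transaction commits.
For $s$ resources, the competitive ratio was bounded by $O(s^2)$ in
\cite{GHP05} and by $O(s)$ in \cite{AEST10}.
Sharma and Busch \cite{SB10} introduced {\em balanced workloads}, in which a
writing transaction writes a constant fraction of the resources it accesses.
For a balanced batch of transactions with similar lengths and known conflicts,
they obtained the ratio $O(\sqrt s)$ in polynomial time, together with a nearly
matching hardness result.

A running system, however, receives a stream of transactions.
In a long stream the makespan is largely determined by the last arrival, and a
manager with an excellent makespan may keep almost every transaction waiting
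for a long time. What a thread observes is the {\em response time} of its
transaction, from arrival to commit. Sharma and Busch close their paper by
asking for an analysis of the average response time.

This measure brings a new difficulty. For a batch with known conflicts, the
only obstacle to an optimal schedule is computation. In a stream, the right
transaction to postpone is one that can later run alongside transactions that
have not yet arrived. Wrong choices accumulate, and an online manager that is
no faster than the optimum has an unbounded competitive ratio already with three
resources. We therefore use speed augmentation \cite{KP00}: the manager runs
$\sigma$ times faster than the optimal schedule.
The question is how much spare capacity is needed to keep response times close
to optimal, and what can be guaranteed with less.

\subsection{Contributions}

Our setting is that of Algorithm {\sf Clairvoyant} of \cite{SB10} for
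equal-length transactions, with arrivals added. The manager learns the read and
write sets of a transaction when it arrives and knows nothing about later
arrivals.

The main result is that, for every fixed non-integer speed $\sigma>1$, the
optimal competitive ratio for average response time is
$$\Theta\big(s^{1/\lfloor\sigma\rfloor}\big).$$
Thus the ratio is $\Theta(s)$ at speed $1.01$ and still $\Theta(s)$ at speed
$1.99$. It falls to $\Theta(\sqrt s)$ just above speed $2$, to
$\Theta(s^{1/3})$ just above speed $3$, and so on.
The upper bound (Theorem~\ref{theorem:cascade}) is achieved by a deterministic
algorithm, {\sf Cascade}, which is not required to run in polynomial time.
It repeatedly computes the best schedule in hindsight, replays parts of that
schedule, and passes the transactions left over through a hierarchy of buffers.
The lower bound (Theorem~\ref{theorem:lower}) uses no complexity assumption and
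applies to randomized managers. For workloads that only write, and are
therefore perfectly balanced, it gives
$\Omega((s/\log s)^{1/\lfloor\sigma\rfloor})$.
So balance does not change the exponent, and every constant speed leaves a
ratio polynomial in $s$.

Our second algorithm, {\sf AgeWeight}, commits in each round a conflict-free set
of large total age (Theorem~\ref{theorem:age}).
If it picks the best such set, it is $2$-competitive at speed $O(\log s)$.
This speed is optimal up to a factor $O(\log\log s)$, and the speed needed for a
polylogarithmic ratio is exactly $\Theta(\log s/\log\log s)$
(Corollary~\ref{corollary:polylog}).

Balance does matter for efficient managers. Let $\beta$ be the smallest
fraction of its resources that a writing transaction writes.
A polynomial time version of {\sf AgeWeight} is $2$-competitive at speed
$18\sqrt{s/\beta}$. For $\beta=s^{-\theta}$ with fixed $\theta\in[0,1]$, a
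deterministic polynomial time manager of speed $(\sqrt{s/\beta})^{1-\eps}$
cannot have any ratio polynomial in $s$, unless {\sf P$=$NP}
(Theorem~\ref{theorem:hardness}).

Finally, a restriction on lengths is necessary. With lengths $1$ and $P$ and
only $O(\sigma)$ resources, the ratio at speed $\sigma$ is
$\Omega(\sqrt P/\sigma^4)$ (Proposition~\ref{proposition:lengths}).

\subsection{Related Work}\label{section:related}

The bounds of \cite{GHP05,AEST10,SB10} concern makespan.
Schneider and Wattenhofer \cite{SW09} bound the response time of a transaction
under random priorities in terms of its number of conflicts.
Busch {\it et al.}~\cite{BCKP22} consider streams of unit-length transactions
whose arrivals at each resource are limited in rate and burstiness. They obtain
bounded latency at rates up to $1/(4\lceil\sqrt s\rceil)$ and show that this
order of magnitude is optimal for transactions of unrestricted size.
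We impose no limit on arrivals, and we compare with the optimum on each
workload. Irani and Leung \cite{IL96} study maximum response time on special
classes of conflict graphs.

In scheduling theory response time is called flow time.
Dinitz and Moseley \cite{DM20} treat jobs that are edges of a graph, which
includes transactions that write two resources. They obtain a constant ratio at
speed $2+\eps$ and a polynomial lower bound at speed $1$.
Im, Kulkarni, and Munagala \cite{IKM18} introduced polytope scheduling, where
preemptible jobs progress at rates subject to packing constraints. Their general
upper bound has speed and ratio logarithmic in the number of jobs, and their
lower bounds are for algorithms that do not know the job sizes.
Chen, Im, and Petety \cite{CIP24} obtain constant ratios at speed $1+\eps$ under
a supermodularity condition.
The closest lower bound we know is in \cite{MP27}: with $D$ packing constraints,
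randomized algorithms have ratio $\Omega(\log D)$ at constant speed and need
speed $\Omega(\sqrt{\log D})$ for a constant ratio.
Transactions cannot share a resource fractionally, so our model is different,
and its ratio at constant speed turns out to be polynomial in the number of
resources. We are not aware of earlier matching bounds for it.

Several of our tools have precedents.
The buffers of {\sf Cascade} resemble the merging hierarchies of Bentley and
Saxe \cite{BS80}. {\sf AgeWeight} is a max-weight rule \cite{TE92}, and its
weights are those of Longest Wait First in broadcast scheduling \cite{EP05}.
Treating small and large transactions separately is the source of the square
root in \cite{SB10} and, earlier, in set packing \cite{HKT00}.
Our encoding of a conflict graph by few resources is an online form of a
probabilistic construction of Alon \cite{Alon86}.
The hardness proof adapts the coloring reduction of \cite{SB10} to streams.

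\paragraph{Outline of Paper.}
Section~\ref{section:model} gives the model.
Sections~\ref{section:cascade} and~\ref{section:age} describe and analyze
{\sf Cascade} and {\sf AgeWeight}.
Section~\ref{section:lower} proves the unconditional lower bounds, and
Section~\ref{section:hardness} proves the hardness result.
Section~\ref{section:conclusion} lists the remaining gaps.

\section{Model and Definitions}\label{section:model}

There are $s$ shared resources. A {\em workload} $\cT$ consists of $n$
transactions. Transaction $T$ has an integer release time $r(T)\ge0$ and a
nonempty set $\cR(T)$ of resources. It writes those in
$\cR_w(T)\subseteq\cR(T)$ and only reads the others.
Its {\em size} is $\lambda(T)=|\cR(T)|$. It is {\em writing} if
$\cR_w(T)\neq\emptyset$ and {\em read-only} otherwise.
Except in Section~\ref{section:lengths}, all transactions have length $1$.

\begin{definition}[Conflict]
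Two transactions {\em conflict} if one writes a resource that the other
accesses. A set is {\em conflict-free} if no two of its members conflict.
\end{definition}

A conflict-free set contains at most $s$ writing transactions.

\begin{definition}[Balancing Ratio \cite{SB10}]
The {\em balancing ratio} $\beta$ of a workload is the minimum of
$|\cR_w(T)|/\lambda(T)$ over its writing transactions, or $1$ if there are none.
Workloads with $\beta=\Theta(1)$ are {\em balanced}.
\end{definition}

\begin{definition}[Schedule]
In a schedule of {\em speed} $\sigma\ge1$, round $j=0,1,\ldots$ occupies the
interval $[j/\sigma,(j+1)/\sigma)$. Each round commits a conflict-free set of
transactions released no later than its start. The commit time $C(T)$ is the end
of the round of $T$, and $T$ is {\em pending} during $[r(T),C(T))$.
\end{definition}

An {\em online manager} knows $s$ and $\sigma$, and learns $T$, with its read and
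write sets, at time $r(T)$. The set it selects for a round plays the role of the
high priority set in \cite{SB10}; other transactions are held back or aborted.
Working in rounds loses only a constant factor. Indeed, suppose that a manager
starts and aborts transactions at arbitrary times, with conflicting transactions
committing at least $1/\sigma$ apart. If it commits $T$ at time $C$, we can run
$T$ in round $\lceil\sigma C\rceil$, which at most triples $C-r(T)$.

\begin{definition}[Response Time and Competitive Ratio]
The {\em response time} of $T$ is $C(T)-r(T)$. Let $F_\cA$ be the sum of the
response times under manager $\cA$, and let $\Fopt$ be the minimum sum over all
schedules of speed $1$. The {\em competitive ratio} on $\cT$ is
$CR_\cA(\cT)={\bf E}[F_\cA]/\Fopt$. The workload is fixed before any random
choices of $\cA$.
\end{definition}

We fix an optimal schedule {\sf opt} and write $C^*(T)$ for its commit times.
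Note that $F_\cA$ is the integral over time of the number of pending
transactions.

A standard kind of example (compare \cite{DM20}) shows that speed $1$ is not
enough. At time $0$ release $L$ transactions that write $R_1,R_2$ and $L$ that
write $R_2,R_3$. Choose $x\in\{1,3\}$ at random, and from time $L$ on release one
writer of $R_x$ per step, for $L^2$ steps. Serving the initial writers of $R_x$
first gives $\Fopt=O(L^2)$. An online manager of speed $1$ has an expected
backlog of at least $L/2$ on $R_x$ throughout the stream, so it pays
$\Omega(L^3)$.

\section{Cascade Algorithm}\label{section:cascade}

Write $\sigma=k+\eps$, where $k\ge1$ is an integer and $0<\eps\le1$, and set
$$g=\lceil4/\eps\rceil,\qquad c=(2gs)^{1/k}.$$
Algorithm {\sf Cascade} (Algorithm~\ref{algorithm:cascade}) has a planner, which
acts at integer times, and an executor, which acts at the start of each round.
If both act at the same time, the planner goes first.
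The planner groups transactions into conflict-free sets called {\em packets},
and the executor commits one packet per round.

At time $t$ the planner considers all writing transactions released before $t$,
whether or not they have committed. Among the speed-$1$ schedules for these
transactions in the interval $[0,t)$, it finds one, $\Pi_t$, that leaves the
fewest uncommitted. Let $K(t)$ be the number that $\Pi_t$ leaves.

Writing transactions wait in buffers $B_1,\ldots,B_{k+1}$ and enter at $B_1$.
When $|B_i|>cK(t)$ for some $i\le k$, the planner {\em flushes level $i$}.
It empties $B_1,\ldots,B_i$, groups their contents into packets according to
the rounds of $\Pi_t$, and moves the at most $K(t)$ remaining transactions to
$B_{i+1}$. The last buffer is drained by one transaction every $g$ steps.
Read-only transactions have their own buffer $B_0$.

A packet created at time $t$ has an integer {\em tag} $z<t$, which is at least
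the release time of each of its members. Its {\em lag} is $t-z$, and this value
never changes. The executor prefers packets of small lag.

\begin{algorithm}[t]
{\small
\KwIn{A workload revealed online, and the speed $\sigma=k+\eps$}
\KwOut{A schedule of speed $\sigma$}
\BlankLine
\textbf{Planner} (all buffers start empty; empty packets are discarded):\\
\ForEach{time $t=1,2,\ldots$}{
Put the transactions released at $t-1$ in $B_1$ if writing, and in $B_0$
otherwise\;
Compute $\Pi_t$ and $K(t)$\;
\For{$i=1,\ldots,k$}{
\If{$|B_i|>cK(t)$}{
$U\gets B_1\cup\cdots\cup B_i$, and empty $B_1,\ldots,B_i$\;
For each $z<t$, make a packet with tag $z$ from the members of $U$ that $\Pi_t$
commits in round $z$\;
Move the other members of $U$ to $B_{i+1}$\;
}}
\If{$g$ divides $t$}{
Move one member of $B_{k+1}$, if any, to a packet with tag $t-1$\;
Move all of $B_0$ to another packet with tag $t-1$\;
}}
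\BlankLine
\textbf{Executor:} in each round commit a waiting packet of smallest lag, if
any\;
}
\caption{{\sf Cascade}}
\label{algorithm:cascade}
\end{algorithm}

\subsection{Analysis of Cascade Algorithm}

The schedules $\Pi_t$ for different $t$ may be unrelated. Nevertheless, each
level replays each past round at most once.

\begin{lemma}\label{lemma:tags}
At most $(k+\eps/2)L+2$ packets have their tags in a given set of $L$
consecutive integers.
\end{lemma}

\begin{proof}
A flush of level $i$ at time $t$ creates packets with distinct tags smaller
than $t$, and leaves $B_1,\ldots,B_i$ empty. Every transaction that enters one of
these buffers afterwards has release time at least $t$. Hence all later flushes
of level $i$ use tags at least $t$. So the flushes create at most $k$ packets per
tag. The steps at multiples of $g$ add at most $2(L/g+1)\le\eps L/2+2$ packets
with tags in the given set.
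\qed\end{proof}

\begin{lemma}\label{lemma:lag}
A packet of lag $u$ created at time $t$ commits by time $t+8ku/\eps$.
\end{lemma}

\begin{proof}
Take the longest sequence of consecutive rounds that ends with the round of this
packet and in which every round commits a packet of lag at most $u$. Let it
occupy $[t_0,t_0+x)$. Round $0$ is idle, so there is a preceding round, and at its
start no packet of lag at most $u$ was waiting. Therefore all $\sigma x$ packets
of the sequence were created in $(t_0-1/\sigma,\,t_0+x-1/\sigma]$.
This interval contains at most $x+1$ integers. Since the lags lie between $1$ and
$u$, the tags lie in a set of at most $x+u$ consecutive integers.
By Lemma~\ref{lemma:tags},
$$(k+\eps)x\le(k+\eps/2)(x+u)+2,$$
and so $x\le(2k+5)u/\eps$. As $t>t_0-1/\sigma$, the packet commits within
$x+1\le8ku/\eps$ time of its creation.
\qed\end{proof}

It remains to bound the time spent in buffers.
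Let $Q(t)$ be the number of writing transactions with $r(T)<t<C^*(T)$, and let
$B_i(t)$ be the content of $B_i$ after the planner has acted at time $t$. Then
\begin{equation}\label{eq:opt}
\Fopt\ge n+\sum_tQ(t).
\end{equation}
The restriction of {\sf opt} is a candidate for $\Pi_t$, so $K(t)\le Q(t)$.
Buffer $B_i$ receives nothing at time $t$ after it has been tested. Hence
\begin{equation}\label{eq:buffers}
|B_i(t)|\le cQ(t)\qquad(1\le i\le k).
\end{equation}
In particular these buffers are eventually empty, and every transaction is placed
in a packet. The last buffer needs a different argument, because it drains slowly
while $Q(t)$ may fall quickly. We bound its size on average.

\begin{lemma}\label{lemma:last}
If there are $n_w$ writing transactions, then
$$\sum_t|B_{k+1}(t)|\le(k+1)\sum_tQ(t)+gn_w.$$
\end{lemma}

\begin{proof}
Let $a(t)$ be the number of writing transactions released at time $t-1$, and let
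$b(t)$ be the number that enter $B_{k+1}$ at time $t$.
Give each member of $B_i$ the weight $c^{i-1-k}$, and put
$\phi(t)=\sum_{i=1}^kc^{i-1-k}|B_i(t)|$.
A flush of level $i$ removes weight more than $c^{i-k}K(t)$ and adds weight at
most $c^{i-k}K(t)$ to $B_{i+1}$. Together with (\ref{eq:buffers}), this gives
\begin{equation}\label{eq:phi}
\phi(t)+b(t)\le\phi(t-1)+c^{-k}a(t),\qquad\phi(t)\le kQ(t).
\end{equation}

Define a smoothed queue by $q(0)=0$ and $q(t)=\max\{0,q(t-1)+b(t)-1/g\}$.
Unrolling the recurrence gives
$$q(t)=\max_{0\le t'\le t}\Big(\sum_{j=t'+1}^tb(j)-\frac{t-t'}g\Big).$$
The same formula gives $|B_{k+1}(t)|$ if $(t-t')/g$ is replaced by the number of
multiples of $g$ in $(t',t]$. Thus $|B_{k+1}(t)|\le q(t)+1$.
Whenever $B_{k+1}(t)$ is nonempty, a transaction leaves it in the next $g$ steps,
so there are at most $gn_w$ such times $t$.
It therefore suffices to prove $\sum_tq(t)\le(k+1)\sum_tQ(t)$.

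Call $t$ {\em busy} if $q(t)>0$ and {\em idle} otherwise. Let $\eta=1/(2g)$ and
$$Z(t)=\phi(t)+q(t)-c^{-k}Q(t),\qquad Y(t)=\max\{Z(t),0\}.$$
The quantity $a(t)+Q(t-1)-Q(t)$ is the number of writing transactions with
$C^*(T)=t$, so it is at most $s=\eta c^k$.
By (\ref{eq:phi}), $Z(t)-Z(t-1)\le\eta$ at all times, and
$Z(t)-Z(t-1)\le\eta-1/g=-\eta$ at busy times.
At a busy time, either $Y(t)=0$ or $Y(t-1)\ge Y(t)+\eta$. In both cases
$$Y(t)^2-Y(t-1)^2\le-2\eta Y(t).$$
At an idle time,
$$Y(t)^2-Y(t-1)^2\le2Y(t)\big(Y(t)-Y(t-1)\big)\le2\eta Y(t).$$
We sum over $t$ and use $Y(0)=0$ to obtain
$$\sum_{t\text{ busy}}Y(t)\le\sum_{t\text{ idle}}Y(t)
\le\sum_t\phi(t)\le k\sum_tQ(t).$$
Since $q(t)\le Y(t)+Q(t)$, the lemma follows.
\qed\end{proof}

\begin{theorem}[Competitive Ratio of {\sf Cascade}]\label{theorem:cascade}
Let $k\ge1$ be an integer and $0<\eps\le1$. At speed $k+\eps$, for every workload
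$\cT$ of unit-length transactions on $s$ resources,
$$CR_{Cascade}(\cT)\le270\cdot\frac{k^2}{\eps^2}\cdot s^{1/k}.$$
\end{theorem}

\begin{proof}
Let $h(T)$ be the time from the release of $T$ to the creation of its packet.
The lag of that packet is at most $h(T)$. By Lemma~\ref{lemma:lag}, the response
time of $T$ is at most $9kh(T)/\eps$.
A read-only transaction has $h(T)\le g$. For a writing transaction, $h(T)-1$ is
the number of times $t$ at which it belongs to some $B_i(t)$.
By (\ref{eq:buffers}), Lemma~\ref{lemma:last}, and (\ref{eq:opt}),
$$\sum_Th(T)\le(g+1)n+(kc+k+1)\sum_tQ(t)\le\max\{g+1,3kc\}\cdot\Fopt.$$
Since $g\le5/\eps$ and $c\le10s^{1/k}/\eps$, the maximum is at most
$30ks^{1/k}/\eps$.
\qed\end{proof}

\section{AgeWeight Algorithm}\label{section:age}

In a round that ends at time $e$, give each transaction pending at the start of
the round the weight $w(T)=e-r(T)$. This is its response time if it commits in
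that round. The {\em exact} version of Algorithm {\sf AgeWeight} commits a
conflict-free set of maximum total weight.
The {\em polynomial} version (Algorithm~\ref{algorithm:age}) commits the heaviest
of $s+2$ candidate sets. It does not need to know $\beta$, and it uses the
following rounding procedure.

\begin{lemma}\label{lemma:rounding}
Let $U$ be a set of transactions of size at most $\lambda$, with positive weights.
One can find in deterministic polynomial time a conflict-free $I\subseteq U$ such
that $w(I)\ge w(S)/(4\lambda)$ for every conflict-free $S\subseteq U$.
\end{lemma}

\begin{proof}
Maximize $\sum_Tw(T)x_T$ subject to $0\le x_T\le1$ and
$\sum_{T:R\in\cR_w(T)}x_T\le1$ for every resource $R$.
The optimum is at least $w(S)$. Put $p_T=x_T/(2\lambda)$ and
$$f(p)=\sum_Tw(T)p_T-\sum_{\{T,T'\}\text{ in conflict}}
\min\{w(T),w(T')\}\,p_Tp_{T'}.$$
Charge each conflicting pair to a member $T$ that accesses a resource written by
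the other member. The writers of one resource have total $p$-value at most
$1/(2\lambda)$, so the pairs charged to $T$ contribute at most $w(T)p_T/2$.
Hence $f(p)\ge w(S)/(4\lambda)$.
The function $f$ is affine in each coordinate, so we can set the coordinates to
$0$ or $1$, one at a time, without decreasing it. From the resulting set delete a
lighter member of each conflicting pair. What remains is conflict-free, and its
weight is at least the final value of $f$.
\qed\end{proof}

\begin{algorithm}[t]
{\small
\KwIn{A workload revealed online}
\KwOut{A schedule of speed $\sigma$}
\BlankLine
\ForEach{round that starts with a pending transaction}{
$w(T)\gets(\text{end of the round})-r(T)$ for each pending $T$\;
\textbf{Candidates:}\\
\quad a single pending transaction of maximum weight\;
\quad the set of all pending read-only transactions\;
\quad for $\lambda=1,\ldots,s$, the set given by Lemma~\ref{lemma:rounding} for
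the pending writing transactions of size at most $\lambda$\;
Commit a candidate of maximum total weight\;
}}
\caption{{\sf AgeWeight} (polynomial version)}
\label{algorithm:age}
\end{algorithm}

\subsection{Analysis of AgeWeight Algorithm}

Call a transaction {\em late} at time $y$ if it is pending under
{\sf AgeWeight} and $C^*(T)\le y$. Define $\alpha=2+\ln s$ for the exact version
and $\alpha=9\sqrt{s/\beta}$ for the polynomial version.

\begin{lemma}\label{lemma:late}
If a round commits total weight $W$, then at most $\alpha W$ transactions are
late at any time $y$ in that round.
\end{lemma}

\begin{proof}
A late transaction has $C^*(T)=\lfloor y\rfloor+1-u$ for an integer $u\ge1$.
Then $r(T)\le y-u$, so it was pending at the start of the round and its weight is
at least $u$. It follows that at most $W$ read-only transactions are late.
Let $S_u$ be the set of late writing transactions with a given value of $u$.
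This set is conflict-free, because {\sf opt} commits it in one round.
It is empty for $u>W$, because $W$ is at least the weight of any single pending
transaction.

For the exact version, $|S_u|\le\min\{s,W/u\}$. Therefore
$$\sum_u|S_u|\le\int_0^W\min\{s,W/u\}\,du=(1+\ln s)W.$$

For the polynomial version, let $1\le u\le W$ and let $\lambda>0$ be real.
By Lemma~\ref{lemma:rounding}, at most $4\lambda W/u$ members of $S_u$ have size
at most $\lambda$. The other members write disjoint sets of more than
$\beta\lambda$ resources each, so there are at most $s/(\beta\lambda)$ of them.
Taking $\lambda=\sqrt{su/(4\beta W)}$ gives $|S_u|\le4\sqrt{sW/(\beta u)}$.
Since $\sum_{1\le u\le W}u^{-1/2}\le2\sqrt W$, we get
$\sum_u|S_u|\le8W\sqrt{s/\beta}$.

Adding the read-only transactions proves both bounds.
\qed\end{proof}

\begin{theorem}[Competitive Ratio of {\sf AgeWeight}]\label{theorem:age}
For every workload $\cT$ of unit-length transactions and every speed
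$\sigma>\alpha$,
$$CR_{AgeWeight}(\cT)\le\frac{\sigma}{\sigma-\alpha},$$
where $\alpha=2+\ln s$ for the exact version and $\alpha=9\sqrt{s/\beta}$ for the
polynomial version.
\end{theorem}

\begin{proof}
Let $F$ be the total response time. It is finite, since every round that starts
with a pending transaction commits one. By the choice of weights, $F$ is the sum
over all rounds of the committed weight. A pending transaction is either late or
pending under {\sf opt}. Each round lasts $1/\sigma$, so integrating
Lemma~\ref{lemma:late} over time gives $F\le\Fopt+\alpha F/\sigma$.
\qed\end{proof}

\begin{corollary}[Balanced Workload]\label{corollary:balanced}
On balanced workloads of unit-length transactions, the polynomial version of
{\sf AgeWeight} is $2$-competitive at speed $O(\sqrt s)$.
\end{corollary}

\section{Lower Bounds for Online Managers}\label{section:lower}

Fix an integer $k\ge1$, a real $0<\delta\le1$, and a speed
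$1\le\sigma\le k+1-\delta$. In this section
$$m=\left\lceil\frac{4k^2(k+1)}{\delta}\right\rceil,\qquad
c\ge m+1\text{ is an integer},\qquad N=mc^{k+1}.$$
We first construct a random conflict graph on weighted unit-length {\em jobs}.
We then turn the jobs into unweighted transactions on few resources.

Each time step brings $k+1$ {\em hard} jobs, one for each level $0,\ldots,k$,
with geometrically decreasing weights. The off-line schedule commits them
together. The hard job of level $i\ge1$ is hidden among $m$ candidates for $c^i$
steps, and the hard job of level $i-1$ is too heavy to wait that long.
Hard jobs from different time steps conflict. An online manager therefore needs
about $k+1$ rounds per time step, which is more than it has.

\subsection{A Weighted Instance}

At each time $t\in\{0,\ldots,N-1\}$ we release one job of level $0$ and, for
each $i\in\{1,\ldots,k\}$, jobs $(t,i,1),\ldots,(t,i,m)$ of level $i$, which we
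call {\em siblings}. A job of level $i$ has weight $c^{k-i}$. The {\em cost} of a
schedule is its weighted sum of response times.

Choose independent uniform values $x_{t,i}\in\{1,\ldots,m\}$.
The jobs of level $0$ and the jobs $(t,i,x_{t,i})$ are {\em hard}.
For $v=(t,i,y)$ put
$$p(v)=t+(y+1)c^i,\qquad\text{so that}\qquad t+2c^i\le p(v)\le t+c^{i+1}.$$
The {\em slot} of a hard job is its release time, and the slot of any other job
$v$ is $p(v)$. Job $(t,i,y)$ is {\em unresolved} at times $z<t+c^i$.
Jobs of level $0$ are never unresolved. For a job $v$ released at $t$, define
$$P_z(v)=\begin{cases}
\{t,p(v)\}&\text{if $v$ is unresolved at time $z$,}\\
\{\text{the slot of }v\}&\text{otherwise.}
\end{cases}$$
Two distinct jobs $u,v$ are {\em compatible} if they are not siblings and
$P_z(u)\cap P_z(v)\ne\emptyset$, where $z$ is the later of their release times.
All other pairs conflict.
A job is {\em critical} at time $z$ if it is hard or is unresolved at $z$.

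\begin{lemma}\label{lemma:structure}
The instance has the following properties.
\begin{enumerate}
\item[(a)] The conflicts among jobs released by time $z$ depend only on the
values $x_{t,i}$ with $t+c^i\le z$.
\item[(b)] Each job is compatible with at most $4km$ others.
\item[(c)] Some schedule of speed $1$ has cost at most $k(m+1)^2Nc^k$.
\item[(d)] If two jobs are released at times $t<t'\le z$ and both are critical at
time $z$, then they conflict.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition of $P_z$.
For (b), a given integer is the release time of at most $km+1$ jobs and the value
$p(v)$ of at most $km$ jobs. A job has at most two such integers, and shares each
with at most $2km$ others.

For (c), commit each job in the round given by its slot. The slot of $v$ always
belongs to $P_z(v)$, and siblings have different slots. So jobs with the same
slot are compatible. A job of level $0$ costs $c^k$, and a job of level $i\ge1$
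costs at most $c^{k-i}((m+1)c^i+1)\le(m+2)c^k$.
The total is at most $(1+km(m+2))Nc^k\le k(m+1)^2Nc^k$.

For (d), let $u$ be released at $t$ and $v$ at $t'$. All elements of $P_{t'}(v)$
exceed $t$. Job $u$ is critical at time $t'$ as well. If it is not unresolved at
$t'$, then it is hard, $P_{t'}(u)=\{t\}$, and we are done.
Otherwise $u$ has a level $i\ge1$ and $t<t'<t+c^i<p(u)$.
It remains to show $p(u)\ne p(v)$ when $v$ has a level $j\ge1$.
If $j=i$, the two values are congruent to $t$ and $t'$ modulo $c^i$, so they
differ. If $j>i$, then $p(v)>t+c^{i+1}\ge p(u)$.
If $j<i$, then $p(v)\le t'+c^i<t+2c^i\le p(u)$.
\qed\end{proof}

A rule for scheduling the jobs is {\em non-anticipating} if the set it commits in
a round starting at time $z$ is a function of the values $x_{t,i}$ with
$t+c^i\le z$ and of private random bits independent of $x$.

\begin{lemma}\label{lemma:weighted}
Every non-anticipating rule of speed $\sigma$ has expected cost at least
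$\frac{\delta}{4(k+1)}Nc^{k+1}$.
\end{lemma}

\begin{proof}
{\em Charge} a round to $t$ if it starts before $t+c^{k+1}$ and commits a job
released at $t$ that is critical at the start of the round.
By Lemma~\ref{lemma:structure}(d), each round is charged to at most one $t$.
All charged rounds start before $N-1+c^{k+1}$, so their number is at most
$$\sigma(N+c^{k+1})=\sigma N(1+1/m)\le(k+1-\delta/2)N.$$
Call $t$ {\em short} if at most $k$ rounds are charged to it.
At least $\delta N/(2(k+1))$ of the $N$ release times are short.

Call $t$ {\em lucky} if, for some $i\ge1$, one of the first $k$ rounds charged to
$t$ starts before $t+c^i$ and commits $(t,i,x_{t,i})$.
Fix $t$ and $i$, and condition on the private bits and on all values other than
$x_{t,i}$. This determines the contents of all rounds that start before $t+c^i$.
It also determines which of them are charged to $t$, since all siblings
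$(t,i,y)$ are critical during this period. Each round commits at most one of
these siblings. Hence at most $k$ values of $x_{t,i}$ make $t$ lucky through
level $i$. By a union bound over the levels,
$${\bf Pr}(t\text{ is lucky})\le\frac{k^2}m\le\frac{\delta}{4(k+1)}.$$
The expected number of times that are short and not lucky is therefore at least
$\delta N/(4(k+1))$.

Let $t$ be such a time. Consider the $k+1$ disjoint intervals
$$J_0=[t,t+c),\qquad J_i=[t+c^i,t+c^{i+1})\quad(1\le i\le k).$$
For some $i$, no round charged to $t$ starts in $J_i$.
Let $v$ be the hard job of level $i$ released at $t$, and suppose that its round
starts before $t+c^{i+1}$. Hard jobs are always critical, so this round is
charged to $t$, and hence it starts before $J_i$.
For $i=0$ this is impossible, and for $i\ge1$ it would make $t$ lucky.
Thus $v$ has response time at least $c^{i+1}$ and costs at least $c^{k+1}$.
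Different times $t$ give different jobs $v$.
\qed\end{proof}

\subsection{From Weighted Jobs to Transactions}

The resource sets must be announced on arrival without disclosing any unresolved
value. The next lemma does this with few resources.

\begin{lemma}\label{lemma:labels}
For some $d=O(k^4m^3\log c)$, one can assign to each job $v$ a nonempty set
$L_v\subseteq\{1,\ldots,d\}$ so that distinct jobs $u,v$ conflict exactly when
$L_u\cap L_v\ne\emptyset$. If $v$ is released at time $z$, then $L_v$ depends only
on the values $x_{t,i}$ with $t+c^i\le z$.
\end{lemma}

\begin{proof}
Let $D=4km$, and let $M=N(km+1)\le c^{k+4}$ be the number of jobs.
We first fix sets $A_v\subseteq\{1,\ldots,d\}$, independently of $x$, such that
\begin{equation}\label{eq:cover}
A_u\cap A_v\not\subseteq\bigcup_{w\in X}A_w
\end{equation}
for all jobs $u,v$, possibly equal, and all sets $X$ of at most $2D$ jobs other
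than $u,v$. To see that they exist, put each element in each set independently
with probability $\pi=1/(2D+1)$. A given element witnesses (\ref{eq:cover}) with
probability at least $\pi^2(1-\pi)^{2D}\ge\pi^2/e$. There are at most $M^{2D+2}$
triples $(u,v,X)$. By a union bound, any $d>e(2D+1)^2(2D+2)\ln M$ suffices.

Fix an order of the jobs that is consistent with release times. Obtain $L_v$ from
$A_v$ by removing $A_w$ for every earlier job $w$ compatible with $v$.
Compatible jobs receive disjoint sets. If $u$ and $v$ conflict or are equal,
apply (\ref{eq:cover}) to the set $X$ of jobs compatible with $u$ or with $v$.
By Lemma~\ref{lemma:structure}(b) we have $|X|\le2D$, and so
$L_u\cap L_v\ne\emptyset$.
The last assertion follows from Lemma~\ref{lemma:structure}(a).
\qed\end{proof}

\begin{lemma}\label{lemma:realize}
Every randomized online manager of speed $\sigma$ has competitive ratio at least
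$$\frac{\delta c}{4k(k+1)(m+1)^2}$$
on some workload with $\beta=1$ if $s\ge c^kd$, and on some workload if
$s\ge c^k+c^{k-1}d$.
\end{lemma}

\begin{proof}
Take $c^k$ {\em columns}. For $0\le i\le k$, partition them into $c^{k-i}$
{\em $i$-blocks} of $c^i$ consecutive columns. Replace each job of level $i$ by
$c^{k-i}$ transactions with its release time, called its {\em copies}, one for
each $i$-block. We assign resources in one of two ways.

In the first, there is a resource $(a,j)$ for each column $a$ and each
$j\in\{1,\ldots,d\}$. A copy of $v$ writes $(a,j)$ for all $a$ in its block and
all $j\in L_v$. This uses $c^kd$ resources and has $\beta=1$.

In the second, there is a resource $(b,j)$ for each $1$-block $b$ and each
$j\in\{1,\ldots,d\}$, and one further resource $R_a$ for each column $a$.
If $v$ has level at least $1$, a copy of $v$ writes $(b,j)$ for all $b$ contained
in its block and all $j\in L_v$. If $v$ has level $0$, its copy in column $a$
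writes $R_a$ and reads $(b,j)$ for all $j\in L_v$, where $b$ is the $1$-block
containing $a$. This uses $c^k+c^{k-1}d$ resources.

In both cases copies with disjoint blocks do not conflict, and two copies whose
blocks share a column conflict exactly when their jobs do. For two copies of
level $0$ in the second construction, this holds because all jobs of level $0$
conflict, by Lemma~\ref{lemma:structure}(d).
We may thus commit all copies of each job in its slot, and
Lemma~\ref{lemma:structure}(c) gives $\Fopt\le k(m+1)^2Nc^k$ for every $x$.

Now run an online manager $\cA$ on this workload and fix a column $a$.
Each job has exactly one copy whose block contains $a$. The rounds of these copies
form a valid schedule of the jobs, and it is non-anticipating by
Lemma~\ref{lemma:labels}. Let $F_a$ be its cost. A copy of level $i$ is counted in
$c^i$ columns, each time with weight $c^{k-i}$. Hence $\sum_aF_a=c^kF_\cA$.
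By Lemma~\ref{lemma:weighted},
${\bf E}[F_\cA]\ge\delta Nc^{k+1}/(4(k+1))$, where the expectation is over $x$ and
the bits of $\cA$. The same inequality holds for some fixed $x$, and dividing by
the bound on $\Fopt$ proves the lemma.
\qed\end{proof}

\begin{theorem}[Lower Bound]\label{theorem:lower}
Consider any randomized online manager of speed $\sigma$ for unit-length
transactions on $s$ resources, with $s$ sufficiently large.
\begin{enumerate}
\item[(a)] If $\sigma\ge1$ is fixed and $k=\lfloor\sigma\rfloor$, its competitive
ratio is $\Omega(s^{1/k})$ on some workload, and $\Omega((s/\log s)^{1/k})$ on
some workload with $\beta=1$. The constants depend only on $\sigma$.
\item[(b)] If $1\le\sigma\le\log s$, its competitive ratio is
$\Omega(s^{1/(2\lceil\sigma\rceil)}/\sigma^8)$ on some workload with $\beta=1$.
The constant is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) take $\delta=k+1-\sigma$. Then $m$ is a constant and $d=O(\log c)$.
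Lemma~\ref{lemma:realize} applies with some $c=\Theta(s^{1/k})$ for general
workloads, and with some $c=\Theta((s/\log s)^{1/k})$ for $\beta=1$.

For (b) take $k=\lceil\sigma\rceil$, $\delta=1$, and
$c=\lfloor s^{1/(2k)}\rfloor$. Then $m=O(\sigma^3)$ and $d$ is polylogarithmic in
$s$, so $c^kd\le s$. If $c\ge m+1$, Lemma~\ref{lemma:realize} gives
$\Omega(c/\sigma^8)$. Otherwise the claimed bound is $O(\sigma^{-5})$, and a
single transaction already gives ratio at least $1/\sigma$.
\qed\end{proof}

From Theorems~\ref{theorem:cascade} and~\ref{theorem:lower}(a) we obtain the main
result.

\begin{corollary}[Tight Tradeoff]\label{corollary:main}
For unit-length transactions and every fixed non-integer speed $\sigma>1$, the
optimal competitive ratio of online managers, deterministic or randomized, is
$\Theta(s^{1/\lfloor\sigma\rfloor})$. On balanced workloads it lies between
$\Omega((s/\log s)^{1/\lfloor\sigma\rfloor})$ and
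$O(s^{1/\lfloor\sigma\rfloor})$.
\end{corollary}

\begin{corollary}\label{corollary:polylog}
For unit-length transactions, speed $\Theta(\log s/\log\log s)$ is necessary and
sufficient for a competitive ratio polylogarithmic in $s$. This holds both for
general and for balanced workloads.
\end{corollary}

\begin{proof}
With $k=\lceil\log s/\log\log s\rceil$ and $\eps=1$,
Theorem~\ref{theorem:cascade} gives ratio $O(\log^3s)$.
Conversely, if $\sigma\le\log s$ and the ratio is polylogarithmic, then
Theorem~\ref{theorem:lower}(b) gives
$s^{1/(2\lceil\sigma\rceil)}\le(\log s)^{O(1)}$.
\qed\end{proof}

\subsection{Transactions of Unequal Length}\label{section:lengths}

In this subsection only, a transaction of length $\tau$ commits after an
uninterrupted run of duration $\tau/\sigma$. Runs may start at any time and may be
aborted, and the successful runs of conflicting transactions must be disjoint.
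Lengths are known on arrival. The following bound shows that
Theorems~\ref{theorem:cascade} and~\ref{theorem:age} do not extend to arbitrary
lengths.

\begin{proposition}\label{proposition:lengths}
Let $\sigma\ge1$, and let $P=p^2$ for an integer $p\ge4\sigma$. Every randomized
online manager of speed $\sigma$ has competitive ratio $\Omega(\sqrt P/\sigma^4)$
on some workload with $\beta=1$, lengths $1$ and $P$, and
$\lceil4\sigma\rceil+1$ resources.
\end{proposition}

\begin{proof}
Let $\mu=\lceil4\sigma\rceil$. At time $0$ release, for each
$y\in\{1,\ldots,\mu\}$, two transactions of length $P$ that write $R_0$ and $R_y$.
Choose $x\in\{1,\ldots,\mu\}$ uniformly. At each time $2P+jp$, for $0\le j\le P$,
release a transaction of length $1$ that writes $R_x$.
Running the two long writers of $R_x$ first gives $\Fopt=O(\mu^2P)$.

Before time $2P$ the manager commits at most $2\sigma$ transactions,
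independently of $x$. With probability at least $1/2$, none of them writes $R_x$.
In that case the successful run of the second long writer of $R_x$ starts no
earlier than $2P$. If it ends after $2P+p^3$, its response time exceeds $p^3$.
Otherwise at least $p/(2\sigma)-1\ge p/(4\sigma)$ short transactions are released
in the first half of this run, and each waits at least $P/(2\sigma)$.
So the expected total response time is $\Omega(p^3/\sigma^2)$.
\qed\end{proof}

\section{Hardness of Scheduling for Response Time}\label{section:hardness}

We now show that the speed in Corollary~\ref{corollary:balanced} is nearly
optimal for efficient managers. A manager runs in {\em polynomial time} if its
work in a round is polynomial in $s$, the number of released transactions, and
the index of the round. We use the theorem of Zuckerman \cite{Zuc07}, which
derandomizes a result of Feige and Kilian \cite{FK98}: for every constant
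$\eps>0$, it is {\sf NP}-hard to approximate the chromatic number $\chi(G)$ of an
$N$-vertex graph within a factor $N^{1-\eps}$.

\begin{theorem}[Hardness]\label{theorem:hardness}
Fix $0<\eps<1$, an integer $a\ge1$, and a rational $\theta\in[0,1]$, and let
$\beta=s^{-\theta}$. Unless {\sf P$=$NP}, no deterministic polynomial time manager
of speed $\sigma\le(\sqrt{s/\beta})^{1-\eps}$ is $s^a$-competitive, for all large
$s$, on all workloads of unit-length transactions with $s$ resources and
balancing ratio at least $\beta$.
\end{theorem}

\begin{proof}
Let $G$ have $N$ vertices. We represent each vertex by a writing transaction, so
that distinct vertices conflict exactly when they are adjacent.
If $\theta=0$, let $s=N^2$. Each vertex writes a private resource and, as in
\cite{SB10}, one resource for each incident edge.
If $\theta>0$, let
$$b=\big\lceil N^{(1-\theta)/(1+\theta)}\big\rceil\le N,\qquad
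s=\big\lceil2^{1/\theta}N^{2/(1+\theta)}\big\rceil\ge Nb.$$
Each vertex writes $b$ resources of its own and reads one resource of each
neighbor. The balancing ratio is at least $b/(2N)\ge s^{-\theta}$.
In both cases $s/\beta=O(N^2)$, so $\sigma=O(N^{1-\eps})$.

Suppose that the manager exists. Let $h=\chi(G)$ and $L=2s^a$.
Given a nonempty vertex set $U$, release one copy of the transaction of each
vertex of $U$ at each of the times $0,h,\ldots,(L-1)h$.
An optimal coloring gives $\Fopt\le L|U|h$, so the average response time of the
manager is at most $s^ah=Lh/2$. At least half of the $L|U|$ transactions therefore
have response time at most $Lh$, and they commit by time $2Lh$.
At most $2\sigma Lh$ rounds end by then, and one of them commits at least
$|U|/(4\sigma h)$ transactions. Copies of the same vertex conflict, so this round
yields an independent set of that size in $U$. Since $\sigma\le s$, we find such a
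set in polynomial time by simulating $2sLh$ rounds and taking the largest
committed set.

Starting from all vertices, remove such an independent set repeatedly.
This colors $G$ with $O(\sigma h\log N)$ colors. We do not know $h$, so we try
$h=1,\ldots,N$, removing a single vertex whenever a simulation commits nothing,
and we keep the best coloring. This approximates $\chi(G)$ within
$O(N^{1-\eps}\log N)$ in polynomial time, which implies {\sf P$=$NP}.
\qed\end{proof}

\section{Conclusions}\label{section:conclusion}

For equal-length transactions with known access sets, good average response time
faces two separate obstacles. Ignorance of future arrivals forces the ratio
$\Theta(s^{1/\lfloor\sigma\rfloor})$ at every fixed non-integer speed, and speed
$O(\log s)$ removes this obstacle. Limited computation raises the required speed
to about $\sqrt{s/\beta}$, the quantity that Sharma and Busch found for makespan.

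Three gaps remain in our bounds. At an integer speed $k\ge2$ we only place the
ratio between $\Omega(s^{1/k})$ and $O(s^{1/(k-1)})$. On balanced workloads the
bounds at non-integer speeds differ by a factor
$(\log s)^{1/\lfloor\sigma\rfloor}$. The speed needed for a constant ratio lies
between $\Omega(\log s/\log\log s)$ and $O(\log s)$.
Also, both of our algorithms see all pending transactions. It is open whether a
manager that only resolves conflicts as they occur can match
Corollary~\ref{corollary:balanced}.

\end{document}
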